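\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Global Optimality and Exact Recovery in\\ MCP Penalized Graph Laplacian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of a graph Laplacian with the minimax concave penalty (MCP). The problem is non-convex, and the known recovery guarantees require a spectral gap and more samples than nodes. We scale the penalty by the empirical effective resistances and assume only that the true partial correlations are bounded away from zero. We prove that, with high probability, the problem has exactly one critical point, that its support is the true graph, and that the difference-of-convex algorithm (DCA) reaches it from any starting point in $O(\log n)$ iterations. This takes $O(\sqrt n)$ samples on every graph with $n$ nodes, and the exponent $1/2$ is sharp. On trees, weighted grids and all vertex-transitive graphs, $O(\log n)$ samples suffice. The same conclusions hold for the usual unscaled penalty, at a cost governed by the largest effective resistance. This cost is unavoidable: on a path, the unscaled model needs order $n^2$ samples for every choice of its parameters.
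\end{abstract}

\section{Introduction}
A common way to infer a network from signals on its nodes is to fit a Gaussian model whose precision matrix is a graph Laplacian. Let $\cE$ be a set of candidate edges on $n$ nodes. It may encode prior knowledge, or it may consist of all pairs. For $e=(i,j)$ put $b_e=e_i-e_j$. The Laplacian with weights $w\in\mathbb{R}^{\cE}_+$ is $\mathcal{A}^*w=\sum_e w_eb_eb_e^T$. We observe $k$ independent samples from $\mathcal{N}(0,(L^*)^\dagger)$, where $L^*=\mathcal{A}^*w^*$ and the support $E^*\subseteq\cE$ of $w^*$ is connected. The task is to find $E^*$ and $w^*$ from the sample covariance matrix $S$.

Egilmez et al.\ \cite{egilmez} estimated $L^*$ by $\ell_1$ penalized likelihood. Ying et al.\ \cite{ying} showed that a large $\ell_1$ penalty produces a complete graph, and turned to concave penalties. The MCP \cite{mcp} is the function on $[0,\infty)$ with $p_\gamma(0;\lambda)=0$ and derivative $(\lambda-t/\gamma)_+$, where $\lambda>0$ and $\gamma>1$. With $J=\one\one^T/n$ and $s_e=b_e^TSb_e$, the resulting model is
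\begin{equation}\label{mcp}
\min_{w\ge0}\ -\log\det(\mathcal{A}^*w+J)+\langle s,w\rangle+2\sum_{e\in\cE}p_\gamma(w_e;\lambda).\tag{CGL-MCP}
\end{equation}
Zhang, Toh and Sun \cite{zts} solved it by an inexact proximal DCA and proved convergence to a critical point. In their experiments, which use $k=5000n$ samples, the point found has nearly the true support. This raises two questions. Is that point a global minimizer, and how many samples does it need to be the true graph?

The closest statistical result is in \cite{ying}. It gives edge recovery for a reweighted $\ell_1$ scheme from a suitable initial point. It assumes that the non-zero eigenvalues of $L^*$ are bounded above and below, which excludes paths and grids, and it needs $k\gtrsim|E^*|\log n$, which exceeds $n$. Other work makes the model convex by adding a quadratic term \cite{koyakumaru}, develops Newton methods \cite{medvedovsky}, or extends the model and its oracle property to joint graph learning \cite{joint}. Without the Laplacian constraint, Loh and Wainwright \cite{loh} proved uniqueness of the stationary point. They impose a spectral side constraint that makes the problem convex, and they bound the absolute row sums of the covariance matrix. For a Laplacian on a planar grid these row sums have order at least $n$. Greedy neighborhood regression learns attractive models from $O(\log n)$ samples without any such assumption \cite{kelner}, but its authors expected long-range correlations to defeat likelihood methods.

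We answer both questions for \eqref{mcp} and for the scale-free variant
\begin{equation}\label{smcp}
\min_{w\ge0}\ -\log\det(\mathcal{A}^*w+J)+\langle s,w\rangle+2\sum_{e\in\cE}p_\gamma(s_ew_e;\lambda).\tag{CGL-SMCP}
\end{equation}
For \eqref{smcp}, our only assumption is the usual non-degeneracy condition \cite{kelner}. It is a lower bound on the smallest non-zero partial correlation
$$
\kappa(w)=\min_{w_{(ij)}>0}\frac{w_{(ij)}}{\sqrt{d_id_j}},\qquad d_i=(\mathcal{A}^*w)_{ii}.
$$
It holds for every graph with bounded degrees and comparable weights.

\medskip
{\it Summary of contributions:}
1) We give a deterministic condition under which a point is the only critical point, and the DCA reaches it in $O(\log n)$ iterations from any start (Theorem~\ref{thm:det}). No side constraint, convexity or eigenvalue bound is needed.
2) We show that the maximum likelihood estimator on the true support satisfies this condition at the sample sizes in Table~\ref{tab} (Theorem~\ref{thm:main}).
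3) We prove that the exponent $1/2$ in the table cannot be lowered (Theorem~\ref{thm:lower}).
4) We prove that \eqref{mcp} needs order $n^2$ samples on a path, where \eqref{smcp} needs $O(\log n)$ (Theorem~\ref{thm:path}).

\begin{table}[h]\centering
\begin{tabular}{lll}
\toprule
True graph & \eqref{smcp} & \eqref{mcp}\\
\midrule
any connected graph & $\sqrt n$ & $R_{\max}^2\log n+R_{\max}\sqrt n$\\
tree or vertex-transitive graph & $\log n$ & $R_{\max}^2\log n$\\
weighted grid, dimension $2$ & $\log n$ & $\log^3 n$\\
weighted grid, dimension $\ge3$ & $\log n$ & $\log n$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes up to constants, for fixed $\kappa$, $\gamma$ and small fixed $\lambda$. $R_{\max}$ is the largest effective resistance. For grids, and in the last column, the weights lie in a fixed interval.}\label{tab}
\end{table}

{\it Outline:} Section~\ref{sec:dca} contains the deterministic analysis. Section~\ref{sec:oracle} studies the estimator that knows the support. Section~\ref{sec:main} gives the upper and lower bounds on the sample size, and Section~\ref{sec:con} concludes. Two longer proofs are in the appendices.

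\section{Global Convergence of the DCA}\label{sec:dca}
In this section the data are an arbitrary vector $s>0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The entrywise product is $\odot$.

\subsection{Reformulation of the Two Models}
Let $\cW$ be the set of $w\in\mathbb{R}^{\cE}_+$ with connected support. For $w\in\cW$ and $L=\mathcal{A}^*w$, the effective resistance of a pair $e$ is $R_e(w)=b_e^TL^\dagger b_e$. The inequalities $0\preceq L\preceq2\Diag(d)$ give
\begin{equation}\label{facts}
v^TL^\dagger v\ge\sum_i\frac{v_i^2}{2d_i}\quad(v\perp\one),\qquad\quad \sum_{i\ne j}\frac{w_{(ij)}^2}{d_id_j}\le1\quad\mbox{for each }j.
\end{equation}
Moreover $R_{(ij)}\ge1/\min\{d_i,d_j\}$ and $\sum_ew_eR_e=n-1$. On the support we have $\kappa(w)\le w_eR_e\le1$, so there are at most $n/\kappa(w)$ edges.

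The function $\ell(w)=-\log\det(\mathcal{A}^*w+J)$ is strictly convex on $\cW$, and its gradient is $-R(w)$. For $c>0$, the function $\ell(w)+\langle c,w\rangle$ has compact level sets in $\cW$. Its minimizer $w=\mathcal{M}(c)$ is characterized by
\begin{equation}\label{kkt}
R(w)\le c,\qquad \langle w,c-R(w)\rangle=0.
\end{equation}
Both models have the form
\begin{equation}\label{general}
\min_{w\in\cW}\ \Big\{f(w):=\ell(w)+\langle s,w\rangle+\sum_eP_e(w_e)\Big\},
\end{equation}
where each $P_e$ is concave, non-decreasing and continuously differentiable on $[0,\infty)$. The DCA linearizes the penalty:
\begin{equation}\label{dca}
w^{t+1}=\mathcal{M}\big(s+P'(w^t)\big),\qquad P'(w)=\big(P'_e(w_e)\big)_{e\in\cE}.
\end{equation}
The critical points of \eqref{general}, as defined in \cite{zts}, are the fixed points of \eqref{dca}.

\subsection{A Global Error Bound}
For $w,\bar w\in\cW$, let
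$$\cD(w,\bar w)=\langle w-\bar w,\ R(\bar w)-R(w)\rangle.$$
Up to normalization, this is the symmetrized Stein loss used in \cite{soloff,pavez}. The next lemma takes the place of a restricted eigenvalue assumption. It holds for every $w$, however dense and however far from $\bar w$.

\begin{lemma}\label{lem:key}
Let $w,\bar w\in\cW$, and let $\bar w$ have support $\bar E$ and $\kappa(\bar w)\ge\kappa$. Put $\cD=\cD(w,\bar w)$, and let $\delta^+,\delta^-$ be the positive and negative parts of $\delta=w-\bar w$. Then $\cD>0$ unless $w=\bar w$, and
\begin{align}
\sum_{e\in\bar E}(\delta_e^-/\bar w_e)^2&\le4\kappa^{-2}\cD,\label{key1}\\
\sum_{e\in B}\delta_e^+R_e(\bar w)&\le\cD+3\kappa^{-1}\sqrt{|B|\cD}\quad\mbox{for every }B\subseteq\cE.\label{key2}
\end{align}
\end{lemma}
\begin{proof}
Let $L,\bar L$ be the two Laplacians, with diagonals $d,\bar d$, and let $\Delta=L-\bar L$. The columns of $\Delta$ are orthogonal to $\one$. Applying \eqref{facts} to each pseudo-inverse gives
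\begin{equation}\label{Dlower}
\cD=\tr(\Delta\bar L^\dagger\Delta L^\dagger)\ge\frac14\sum_ja_j,\qquad a_j:=\sum_i\frac{\Delta_{ij}^2}{\bar d_id_j}.
\end{equation}
This proves the first claim. Put $m_j=\sum_{i\ne j}(\delta^-_{(ij)})^2/(\bar d_i\bar d_j)$. If $d_j\le2\bar d_j$, then $m_j\le2a_j$. Otherwise the term $i=j$ shows that $a_j\ge1/2$, while $m_j\le1$ by \eqref{facts} and $\delta^-\le\bar w$. So $m_j\le 2a_j$ in both cases, and
$$2\kappa^2\sum_{e\in\bar E}(\delta_e^-/\bar w_e)^2\le\sum_jm_j\le8\cD.$$

For \eqref{key2} we work on $\one^\perp$. Let $v_e=(\bar L^\dagger)^{1/2}b_e$, $X^\pm=\sum_e\delta_e^\pm v_ev_e^T$ and $X=X^+-X^-$. Then $I+X\succ0$ and $\cD=\tr(X^2(I+X)^{-1})$. Let $Q$ be the orthogonal projector onto the span of $\{v_e:e\in B\}$, so that $\tr Q\le|B|$. Since $\|v_e\|^2=R_e(\bar w)$,
$$\sum_{e\in B}\delta^+_eR_e(\bar w)\le\tr(QX^+)=\tr(QX)+\tr(QX^-).$$
The Cauchy--Schwarz inequality gives $(\tr QX)^2\le\cD\,\tr(Q(I+X))$. Hence $\tr(QX)\le\cD+\sqrt{|B|\cD}$. The matrix $V$ with columns $\sqrt{\bar w_e}\,v_e$, $e\in\bar E$, satisfies $VV^T=I$, and $X^-=V\Diag(\delta^-/\bar w)V^T$. By \eqref{key1},
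$$\tr(QX^-)\le\sqrt{|B|}\,\|X^-\|\le2\kappa^{-1}\sqrt{|B|\cD}.$$
Adding the two bounds and using $\kappa\le1$ proves \eqref{key2}.
\end{proof}

\subsection{Uniqueness of the Critical Point and Finite Termination}
We show that every iteration reduces a weighted count of misclassified pairs by a constant factor. The idea of tracking such a count comes from multi-stage convex relaxation \cite{tzhang,fan,sun}. With Lemma~\ref{lem:key}, it needs neither a good starting point nor a bound on the iterates.

\begin{theorem}\label{thm:det}
Let $\bar w\in\cW$ have support $\bar E$ and $\kappa(\bar w)\ge\kappa$. Put $\bar R=R(\bar w)$ and $\alpha=\kappa^2/50$. Suppose that, for some $\theta\in(0,1]$,
\begin{itemize}
\item[\rm(A1)] $s_e=\bar R_e$, \ $P_e'(0)\le\alpha\bar R_e$ \ and \ $P_e'(\bar w_e/2)=0$ \ for $e\in\bar E$;
\item[\rm(A2)] $\bar R_e-s_e\le\min\{\alpha\theta\bar R_e,\ P_e'(\theta/\bar R_e)\}$ \ for $e\in\cE\setminus\bar E$.
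\end{itemize}
Then, for every $w^0\ge0$, the iterates \eqref{dca} satisfy $w^t=\bar w$ for all $t\ge\lceil\log_2(n/\theta)\rceil+1$. In particular, $\bar w$ is the only critical point of \eqref{general}, and it is the global minimizer.
\end{theorem}
\begin{proof}
For $u\ge0$ define
$$B_1(u)=\{e\in\bar E:u_e<\bar w_e/2\},\qquad B_2(u)=\{e\in\cE\setminus\bar E:u_e\bar R_e>\theta\},$$
and $N(u)=|B_1(u)|+\theta^2|B_2(u)|$. Let $c=s+P'(u)$, $w=\mathcal{M}(c)$, $\delta=w-\bar w$ and $\cD=\cD(w,\bar w)$. By \eqref{kkt} we have $\langle\delta,c-R(w)\rangle\le0$, and therefore
$$\cD\le\sum_e\delta_e(\bar R_e-c_e).$$
By (A1), the summand vanishes on $\bar E\setminus B_1(u)$. On $B_1(u)$ it is at most $\alpha\bar R_e\delta_e^-\le\alpha\delta^-_e/\bar w_e$. Outside $\bar E$ we have $\delta_e\ge0$. There, by (A2), the summand is at most $\alpha\theta\bar R_e\delta_e$ on $B_2(u)$ and is non-positive elsewhere. Lemma~\ref{lem:key} now gives
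$$
\cD\le\alpha\theta\cD+\frac{\alpha}{\kappa}\Big(2\sqrt{|B_1(u)|}+3\theta\sqrt{|B_2(u)|}\Big)\sqrt{\cD}
\le\alpha\cD+\frac\alpha\kappa\sqrt{13N(u)\cD}.
$$
As $\alpha\le1/50$, it follows that
\begin{equation}\label{DN}
\cD\le14\alpha^2\kappa^{-2}N(u).
\end{equation}

Next we bound $N(w)$. By \eqref{key1}, $|B_1(w)|\le16\kappa^{-2}\cD$. For $m=|B_2(w)|$, inequality \eqref{key2} yields
$$\theta m\le\cD+3\kappa^{-1}\sqrt{m\cD}\le\cD+\frac{\theta m}2+\frac{9\cD}{2\theta\kappa^2},$$
so $\theta^2m\le11\kappa^{-2}\cD$. Together with \eqref{DN},
$$N(w)\le27\kappa^{-2}\cD\le378\,\alpha^2\kappa^{-4}N(u)\le N(u)/4.$$
We have $N(w^0)<n^2$, and every non-zero value of $N$ is at least $\theta^2$. Hence $N(w^t)=0$ for $t\ge\log_2(n/\theta)$, and then $w^{t+1}=\bar w$ by \eqref{DN}. Starting the iteration at a critical point shows that this point is $\bar w$. Finally, $f$ has compact level sets, so it has a global minimizer, and that minimizer is critical.
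\end{proof}

\begin{remark}
Conditions (A1) and (A2) involve only the data and $\bar w$. They can be checked at the output of any solver as a certificate of global optimality. For \eqref{mcp}, they also imply that the inexact proximal DCA of \cite{zts} converges to $\bar w$, provided its proximal parameters have a positive limit. Indeed, that algorithm does not increase $f$, and its limit points are critical \cite[Lemma~2.1 and Theorem~2.2]{zts}.
\end{remark}

\section{Accuracy of the Oracle Estimator}\label{sec:oracle}
The oracle estimator $w^o$ minimizes $\ell(w)+\langle s,w\rangle$ over all $w\in\cW$ supported in $E^*$. To apply Theorem~\ref{thm:det} at $w^o$, we need a bound on
$$\eta^o=\max_{e\in E^*}|w^o_e/w_e^*-1|.$$
In this section $\kappa(w^*)\ge\kappa$, and $C,c$ denote positive constants that depend only on $\kappa$.

\subsection{Properties of the Likelihood Equations}
Identify $\one^\perp$ with $\mathbb{R}^{n-1}$. Let $V$ have columns $V_e=\sqrt{w_e^*}\,((L^*)^\dagger)^{1/2}b_e$ for $e\in E^*$. Then $VV^T=I$, so the transfer current matrix $\Pi=V^TV$ is an orthogonal projector. Put $R^*=R(w^*)$, $\tau_e=w_e^*R_e^*=\Pi_{ee}$ and
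$$H=\Pi\odot\Pi.$$
For $x\in\mathbb{R}^{E^*}$ write $X=V\Diag(x)V^T$. Then $\|X\|_2\le\|x\|_\infty$ and $\|X\|^2=x^THx$. The row sums of $H$ are the numbers $\tau_e$. Together with the computation in \eqref{Dlower}, this gives
\begin{equation}\label{H}
\tfrac12\kappa^2I\preceq H\preceq I,\qquad\|H\|_\infty\le1.
\end{equation}

In the coordinates $w_e=w_e^*(1+x_e)$, the oracle objective is, up to a constant,
$$F_y(x)=-\log\det(I+X)+\langle\tau-y,x\rangle,\qquad y_e=\tau_e-w_e^*s_e.$$
Expanding $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ shows that, on the box $\|x\|_\infty\le1/2$,
\begin{equation}\label{grad}
\nabla F_y(x)=Hx-q(x)-y,\qquad 0\le q(x)\le2H(x\odot x).
\end{equation}
Here $q_e(x)=V_e^TX^2(I+X)^{-1}V_e$, and we used $X^2\preceq V\Diag(x\odot x)V^T$. On the box, $\nabla^2F_y\succeq\frac49H\succeq\frac15\kappa^2I$. So the minimizer $\xi(y)$ of $F_y$ over the box satisfies
\begin{equation}\label{lip}
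\xi(0)=0,\qquad\|\xi(y)-\xi(y')\|\le5\kappa^{-2}\|y-y'\|.
\end{equation}
If $\|\xi(y)\|_\infty<1/2$, then $\xi(y)$ represents $w^o$, by convexity.

We may write $y_e=V_e^T(I-W)V_e$, where $W=GG^T/k$ and $G$ is an $(n-1)\times k$ standard Gaussian matrix. For a fixed symmetric $Z$, the variable $\langle Z,I-W\rangle$ has mean zero, variance $2\|Z\|^2/k$, and fourth moment at most $C\|Z\|^4/k^2$. By the Hanson--Wright inequality \cite{rv},
\begin{equation}\label{hw}
\PP\big(|\langle Z,I-W\rangle|>C\|Z\|\sqrt{u/k}\big)\le2e^{-u},\qquad0<u\le k.
\end{equation}
This applies to the linearized error $x^1=H^{-1}y$. Indeed, $x_e^1=\langle Z_e,I-W\rangle$ with $Z_e=\sum_f(H^{-1})_{ef}V_fV_f^T$, and $\|Z_e\|^2=(H^{-1})_{ee}\le2\kappa^{-2}$.

Define the truncated estimator $\hat x=\xi(\tilde y)$, where $\tilde y_e=\tau_e-\min\{w_e^*s_e,2\}$. The next lemma shows that its fluctuations are small on every graph, so only its bias can cause a large error.

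\begin{lemma}\label{lem:conc}
The map $G\mapsto\hat x$ is $C/\sqrt k$-Lipschitz. If $k\ge C\log n$, then $\E\|\hat x-x^1\|^2\le Cn/k^2$.
\end{lemma}
\begin{proof}
We have $w_e^*s_e=\|G^TV_e\|^2/k$. The map $G\mapsto(\|G^TV_e\|)_e$ is $1$-Lipschitz because $VV^T=I$. The function $t\mapsto\min\{t^2/k,2\}$ is $\sqrt{8/k}$-Lipschitz. The first claim now follows from \eqref{lip}.

Let $\Omega=\{\|x^1\|_\infty\le1/2\}$. By \eqref{hw} and a union bound, $\PP(\Omega^c)\le e^{-ck}$. On $\Omega$ we have $\|y\|_\infty\le1/2$, so $\tilde y=y$. Also $x^1=\xi(y-q(x^1))$ by \eqref{grad}. Thus, on $\Omega$,
$$\|\hat x-x^1\|\le5\kappa^{-2}\|q(x^1)\|\le10\kappa^{-2}\|x^1\odot x^1\|,$$
and the right side has second moment at most $Cn/k^2$. On $\Omega^c$ we use $\|\hat x-x^1\|\le C\|y\|$ and $\E\|y\|^4\le Cn^2/k^2$. The contribution of $\Omega^c$ is then at most $C(n/k)e^{-ck/2}\le Cn/k^2$.
\end{proof}

\subsection{Entrywise Error Bounds}
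The bias is controlled by either of two quantities. The first is
$$\omega=n/(\mbox{smallest size of an orbit of edges under the automorphisms of the weighted graph}).$$
Always $\omega\le n$, and $\omega\le2$ for a vertex-transitive weighted graph. The second is
$$K=\|H^{-1}\|_\infty\ge1.$$

\begin{theorem}\label{thm:oracle}
If $k\ge C\log n$, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[\rm(i)] $\max_{e\in\cE}|s_e/R_e^*-1|\le C\sqrt{\log n/k}$.
\item[\rm(ii)] $\min\{\eta^o,1/2\}\le C\big(\sqrt{\log n/k}+\sqrt\omega/k\big)$.
\item[\rm(iii)] If $k\ge CK^2\log n$, then $\eta^o\le C\sqrt{\log n/k}$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{hw} and a union bound, with probability at least $1-1/(2n)$ we have (i), $\tilde y=y$, and $\|x^1\|_\infty\le C\sqrt{\log n/k}$.

Since $\E x^1=0$, Lemma~\ref{lem:conc} gives $\|\E\hat x\|\le C\sqrt n/k$. The vector $\E\hat x$ is constant on each orbit, so $\|\E\hat x\|_\infty\le C\sqrt\omega/k$. A $\Lambda$-Lipschitz function of $G$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$ \cite[Theorem~5.6]{blm}. Hence $\|\hat x-\E\hat x\|_\infty\le C\sqrt{\log n/k}$ with probability at least $1-1/(2n)$. This proves (ii).

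For (iii) we use a fixed point argument, as in \cite{ravikumar}. Let $r=2\|x^1\|_\infty$, so that $r\le1/(4K)$. By \eqref{H} and \eqref{grad}, $\|q(x)\|_\infty\le2\|x\|_\infty^2$. So the map $x\mapsto x^1+H^{-1}q(x)$ sends $\{\|x\|_\infty\le r\}$ into itself. By Brouwer's theorem it has a fixed point. There $\nabla F_y=0$, and hence $\eta^o\le r$.
\end{proof}

A bound on $K$ does not require a spectral gap.

\begin{proposition}\label{prop:K}
{\rm(i)} If $\tau_e\ge\frac12+\nu$ for all $e\in E^*$, where $\nu>0$, then $K\le1/\nu$. For a tree, $K=1$.

\noindent{\rm(ii)} If $E^*$ is the nearest-neighbor grid on $\{1,\dots,m\}^D$, with arbitrary weights in $[a,b]\subset(0,\infty)$, then $K$ is bounded by a constant that depends only on $D$ and $b/a$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:K}.
\end{proof}

\section{Sample Complexity}\label{sec:main}

\subsection{Global Optimality and Exact Recovery}
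We can now state the main result. Let $R_{\max}=\max_{e\in\cE}R_e^*$.

\begin{theorem}\label{thm:main}
Let $\gamma>1$, and consider one of the following cases.
\begin{itemize}
\item[\rm(I)] The model is \eqref{smcp}, $\kappa(w^*)\ge\kappa$, and $\gamma\lambda\le\kappa^2/400$. Put $\varepsilon=\lambda$.
\item[\rm(II)] The model is \eqref{mcp}, $w^*_e\ge a>0$ on $E^*$, $L^*_{ii}\le b$ for all $i$, and $\gamma\lambda\le\min\{a/4,\,a^2/(800b^3)\}$. Put $\varepsilon=\lambda/R_{\max}$.
\end{itemize}
There is a constant $C$, depending only on $\kappa$ in case {\rm(I)} and only on $a,b$ in case {\rm(II)}, with the following property. If
\begin{equation}\label{size}
k\ge C\varepsilon^{-2}\log n+C\min\{\varepsilon^{-1}\sqrt\omega,\ K^2\log n\},
\end{equation}
then with probability at least $1-1/n$:
\begin{itemize}
\item[\rm(a)] the model has exactly one critical point, which is its global minimizer and equals $w^o$;
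\item[\rm(b)] the support of $w^o$ is $E^*$, and $|w_e^o/w_e^*-1|\le\varepsilon$ for every $e\in E^*$;
\item[\rm(c)] from every starting point, the DCA \eqref{dca} reaches $w^o$ within $\log_2(n/\lambda)+C$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
In case (II) put $\kappa=a/b$. Then $\kappa(w^*)\ge\kappa$ and $R_e^*\ge1/b$, so $\varepsilon\le\lambda b<1$. In both cases let $\eta=c_0\varepsilon$, with $c_0\le1/4$ chosen below. By Theorem~\ref{thm:oracle} and \eqref{size}, with probability at least $1-1/n$ we have $\eta^o\le\eta$ and $|s_e/R_e^*-1|\le\eta$ on $\cE$. This gives (b).

Put $\bar w=w^o$. Then $(1-\eta)L^*\preceq\mathcal{A}^*\bar w\preceq(1+\eta)L^*$, and so
$$\kappa(\bar w)\ge\kappa/2,\qquad \tfrac12\le1-2\eta\le s_e/\bar R_e\le2\quad(e\in\cE).$$
Since $\bar w$ is positive on $E^*$, its optimality gives $s_e=\bar R_e$ there. It remains to check the other conditions of Theorem~\ref{thm:det}, with $\alpha=\kappa^2/200$.

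In case (I), $P'_e(t)=2s_e(\lambda-s_et/\gamma)_+$. On $E^*$ we have $2\lambda\le\alpha$ and $s_e\bar w_e/2\ge\kappa/4\ge\gamma\lambda$, which gives (A1). With $\theta=\lambda/4$,
$$P_e'(\theta/\bar R_e)\ge\lambda s_e\ge\lambda\bar R_e/2.$$
So (A2) holds if $2\eta\le\alpha\theta$, and we take $c_0=\alpha/8$.

In case (II), $P_e'(t)=2(\lambda-t/\gamma)_+$ and $1/(2b)\le\bar R_e\le2R_{\max}$. On $E^*$ we have $2\lambda\le\alpha/(2b)$ and $\bar w_e/2\ge a/4\ge\gamma\lambda$, which gives (A1). With $\theta=\lambda/(4b)$ we get $P_e'(\theta/\bar R_e)\ge\lambda$. So (A2) holds if $4\eta R_{\max}\le\lambda$ and $2\eta\le\alpha\theta$. We take $c_0=\min\{1/4,\alpha/(8b^2)\}$.
\end{proof}

Table~\ref{tab} follows from Theorem~\ref{thm:main}, the bounds on $\omega$, and Proposition~\ref{prop:K}. For grids we also use that $R_{\max}=O(\log n)$ if $D=2$ and $R_{\max}=O(1)$ if $D\ge3$ \cite{chandra}. No method can improve on the order $\log n$, even for paths. Exchanging two consecutive nodes of a path gives $n-1$ alternatives at bounded Kullback--Leibler divergence, so Fano's inequality applies.

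\begin{remark}
The argument through $K$ does not need Gaussian data. Since $\|x^1\|_\infty\le K\|y\|_\infty$, conclusions (a)--(c) hold for every vector $s$ with $\max_e|s_e/R_e^*-1|\le c\min\{\varepsilon/K,1/K^2\}$. Thus \eqref{smcp} recovers the edges of a weighted grid from any estimates of its effective resistances that have a small constant relative error.
\end{remark}

\subsection{Lower Bounds}
In this subsection $\cE$ consists of all pairs. The first result shows that $\sqrt\omega$ in \eqref{size} cannot be replaced by a smaller power of $n$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2)$ and $\gamma>1$, there are $\kappa,\lambda_0>0$ and a sequence of weighted planar graphs, with $n\to\infty$ and $\kappa(w^*)\ge\kappa$, such that the following holds. Suppose that $k/\log n\to\infty$ and $k\le n^{1/2-\delta}$. Then, with probability tending to one, there is no $\lambda\le\lambda_0$ for which \eqref{smcp} has a critical point with support $E^*$.
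\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The second result concerns the unscaled penalty. On a path $R_{\max}=n-1$, so it matches case (II) of Theorem~\ref{thm:main} up to a factor $\log n$.

\begin{theorem}\label{thm:path}
Let the true graph be a path with unit weights. The probability that \eqref{mcp} has a critical point with support $E^*$ for some $\lambda>0$ and $\gamma>1$ is at most $2\exp(-cn/\sqrt k)$, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
At such a critical point, each edge satisfies $1/w_e=R_e(w)=s_e+2(\lambda-w_e/\gamma)_+$. Hence $w_e\le1/s_e$ and $R_e(w)\ge s_e+2(\lambda-1/s_e)_+$. Let $\mathcal{I}$ be a subpath with $m=\lceil8\sqrt k\rceil+2$ edges, and let $f$ be the pair of its endpoints. Resistances add along a path, and $R_f(w)\le s_f+2\lambda$. Therefore
\begin{equation}\label{pathcond}
\sum_{e\in\mathcal{I}}s_e-s_f\le2\big/\max_{e\in\mathcal{I}}s_e.
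\end{equation}
This condition involves neither $\lambda$ nor $\gamma$.

The increments of a sample along the path are independent standard normal variables. So $s_f=mU$ and $\sum_{e\in\mathcal{I}}s_e=U+(m-1)U'$, where $kU\sim\chi_k^2$ and $k(m-1)U'\sim\chi^2_{k(m-1)}$ are independent. With probability at least an absolute constant $c_1\in(0,1/2]$, we have $U\le1-1/(2\sqrt k)$ and $U'\ge1$. In that event the left side of \eqref{pathcond} equals $(m-1)(U'-U)>4$, while the right side is at most $4$. Edge-disjoint subpaths are independent. The probability in question is thus at most $(1-c_1)^{\lfloor(n-1)/m\rfloor}$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have shown that MCP penalized Laplacian learning has no spurious critical point once the oracle estimator is entrywise accurate. The DCA then finds the global minimizer, and with it the true graph, after $O(\log n)$ convex subproblems. For the scaled penalty, the worst-case exponent of the sample size is $1/2$, and a logarithmic sample size suffices on trees, grids and vertex-transitive graphs. We have not optimized the dependence on $\kappa$, and Theorem~\ref{thm:lower} covers only small $\lambda$. We also leave open whether logarithmically many samples suffice on sparse random graphs.

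\appendix

\section{Proof of Proposition~\ref{prop:K}}\label{app:K}
Let ${\rm dist}(e,f)$ be the distance in the line graph of $E^*$. The following lemma is a quantitative form of Wiener's lemma. Its proof is the squaring argument of \cite{brandenburg,gl}.

\begin{lemma}\label{lem:wiener}
Let $A,D,\nu>0$. Suppose that, for all $e\in E^*$ and $t\ge1$,
$$|\{f:{\rm dist}(e,f)\le t\}|\le At^D,\qquad\sum_{{\rm dist}(e,f)>t}H_{ef}\le At^{-\nu}.$$
Then $K$ is bounded by a constant that depends only on $\kappa,A,D,\nu$.
\end{lemma}
\begin{proof}
Let $h=\min\{\nu/2,1\}$ and $\|M\|_{(h)}=\max_e\sum_f|M_{ef}|(1+{\rm dist}(e,f))^h$. The subadditivity of $t^h$ and the Cauchy--Schwarz inequality give, for $t\ge1$,
$$\|M^2\|_{(h)}\le2\|M\|_{(h)}\|M\|_\infty,\qquad\|M\|_\infty\le\sqrt{At^D}\,\|M\|_2+t^{-h}\|M\|_{(h)}.$$
Put $M_j=(I-H)^{2^j}$ and $\varrho=1-\kappa^2/2$. Then $\|M_j\|_2\le\varrho^{2^j}$ by \eqref{H}. Let $u_j=\max\{1,\varrho^{-2^j}\|M_j\|_{(h)}\}$. Summing over dyadic distances gives $u_0\le C$. The choice $t=u_j^{1/(h+D/2)}$ gives
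$$u_{j+1}\le Cu_j^{2-\vartheta},\qquad\vartheta=h/(h+D/2)\in(0,1).$$
Hence $\|M_j\|_\infty\le\varrho^{2^j}\exp(C(2-\vartheta)^j)$, which is summable in $j$. The result follows from $H^{-1}=\prod_{j\ge0}(I+M_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
(i) We have $H_{ee}-\sum_{f\ne e}H_{ef}=\tau_e(2\tau_e-1)\ge\nu$, so $K\le1/\nu$ by diagonal dominance. For a tree, $\Pi=I$.

(ii) The case $D=1$ is a tree, so let $D\ge2$. Constants now depend only on $D$ and $b/a$. Only the second hypothesis of Lemma~\ref{lem:wiener} needs a proof, and we may assume $2D+2\le t\le Dm$. The sum in that hypothesis is the maximum of $(\Pi z)_e^2$ over unit vectors $z$ supported on $\{f:{\rm dist}(e,f)>t\}$. Fix such a $z$, and let $\varphi=(L^*)^\dagger\sum_fz_f\sqrt{w_f^*}\,b_f$. Then
$$(\Pi z)_e^2=w_e^*(b_e^T\varphi)^2,\qquad\varphi^TL^*\varphi=\|\Pi z\|^2\le1,$$
and $L^*\varphi=0$ at all nodes within distance $t-2$ of an endpoint $i$ of $e$.

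Extend $\varphi$ and the weights to $\mathbb{Z}^D$ by repeated reflection in the half-integer hyperplanes that bound the grid. Give weight $a$ to the edges that cross a mirror. Let $Q_r$ be the cube of radius $r$ around $i$, and let $\mathcal{J}(r)$ be the weighted Dirichlet energy of $\varphi$ on the edges of $Q_r$. For $r_0=\lfloor(t-2)/D\rfloor$, the extension is harmonic on $Q_{r_0}$, and $\mathcal{J}(r_0)\le3^D$.

We apply Widman's hole-filling argument \cite{widman}. Let $r\ge1$ be an integer with $4r\le r_0$. Let $\bar\varphi$ be the mean of $\varphi$ on the shell $Q_{4r}\setminus Q_{2r-1}$. Take a $1/(2r)$-Lipschitz function $\chi$ with values in $[0,1]$ that is $0$ on $Q_{2r}$ and $1$ on the boundary of $Q_{4r}$. A harmonic function minimizes the energy for its boundary values. So $\mathcal{J}(4r)$ is at most the energy of $\bar\varphi+\chi(\varphi-\bar\varphi)$. Since $D\ge2$, the Poincar\'e inequality holds on the shell with constant $Cr^2$. The last energy is therefore at most $C$ times the energy of $\varphi$ on the shell, which gives
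$$\mathcal{J}(4r)\le C\big(\mathcal{J}(4r)-\mathcal{J}(r)\big),\quad\mbox{that is,}\quad\mathcal{J}(r)\le(1-1/C)\,\mathcal{J}(4r).$$
Iterating yields $(\Pi z)_e^2\le\mathcal{J}(1)\le At^{-\nu}$ for some constants $A,\nu>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a layered graph in which the lowest layer creates a bias of order $1/k$ and each further layer amplifies it. We first fix a large integer $r\ge10$ with $r^{2\delta}>5$, then an integer $B\ge4$, and then $\lambda_0$. Constants $C_r$ depend only on $r$. Constants $C,c$ may also depend on $B$.

\medskip\noindent{\bf Step 1. The graph.}
Take a complete $r^2$-ary tree with root $o$ at height $T\ge2$ and leaves at height $0$. Let $p(i)$ be the parent of $i$, and add one more node $p(o)$. We call $(i,p(i))$ the {\it tree pair} of $i$. We form a $2$-tree by starting from the pair $(o,p(o))$ and joining each further node $j$ to both ends of a {\it base} $(j',j'')$:
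\begin{itemize}
\item a tree node $j\ne o$ has base $(p(j),p(p(j)))$;
\item for each leaf $i$ there are $B$ {\it extra nodes} with base $(i,p(i))$.
\end{itemize}

Let $L$ be the Laplacian of any connected spanning weighted subgraph of this $2$-tree. Eliminating the nodes in reverse order gives
\begin{equation}\label{chol}
\varphi^TL\varphi=\frac{(\varphi_o-\varphi_{p(o)})^2}{R_{o,p(o)}}+\sum_j\frac{\big(\varphi_j-(1-\beta_j)\varphi_{j'}-\beta_j\varphi_{j''}\big)^2}{\sigma_j},\qquad\beta_j\in[0,1],\ \sigma_j>0.
\end{equation}
In the Gaussian model, the linear forms that are squared in \eqref{chol} are independent, and the denominators are their variances. Writing $u=R_{jj'}$, $v=R_{jj''}$ and $\rho=R_{j'j''}$, we get
$$\beta_j=\frac{\rho+u-v}{2\rho},\qquad\sigma_j=u-\beta_j^2\rho.$$
Let $\psi(u,v,\rho)=\log\sigma_j$. On expanding its square, node $j$ contributes the weights
\begin{equation}\label{contrib}
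\psi_u=\frac{1-\beta_j}{\sigma_j},\qquad\psi_v=\frac{\beta_j}{\sigma_j},\qquad\psi_\rho=-\frac{\beta_j(1-\beta_j)}{\sigma_j}
\end{equation}
to the pairs $(j,j')$, $(j,j'')$ and $(j',j'')$, respectively.

Put $g=(1-r^{-1})/(1-r^{-3})\in(1/2,1)$. Define $L^*$ by \eqref{chol} with $R_{o,p(o)}=r^{-T}$ and
\begin{align*}
\beta_j&=1/r,&\sigma_j&=r^{-l}(1-r^{-3})&&\mbox{for a tree node of height }l<T,\\
\beta_j&=1/2,&\sigma_j&=\varsigma:=B/(4g)\ge1&&\mbox{for an extra node.}
\end{align*}
A tree pair of height $l$ then has resistance $r^{-l}$. For $l<T$ it receives weight $gr^l$ from its own node and $-gr^l$ from the nodes based on it, so it is not an edge. The root pair has weight $(1-g)r^T>0$, and all other pairs of the $2$-tree have positive weight.

The degrees, and the ratios of weights of adjacent edges, are bounded independently of $T$. So $\kappa(w^*)\ge\kappa$ for some $\kappa=\kappa(r,B)>0$. The graph is planar because every $2$-tree is. Since $n\le(B+3)r^{2T}$, for large $T$ we have
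\begin{equation}\label{kT}
k\le n^{1/2-\delta}\le(r/5)^T.
\end{equation}

\medskip\noindent{\bf Step 2. Local equations.}
Let $w$ have support $E^*$. Denote by $z_i$ and $\zeta_i$ the relative errors $R_f(w)/R_f^*-1$ for $f=(i,p(i))$ and $f=(i,p(p(i)))$, respectively. Put $v^*=1+r^{-1}-2r^{-2}$ and
$$\phi(z,z',\zeta)=\psi\big(1+z,\ v^*(1+\zeta),\ (1+z')/r\big).$$
Subscripts of $\phi$ denote partial derivatives. Scaling all arguments of $\psi$ changes it by a constant. Hence, by \eqref{contrib}, the absence of an edge on the tree pair of a node $i$ of height $l$ reads
\begin{align}
\phi_1(z_i,z_{p(i)},\zeta_i)+\sum_{j:\,p(j)=i}\phi_2(z_j,z_i,\zeta_j)&=0&&(1\le l<T),\label{inner}\\
\phi_1(z_i,z_{p(i)},\zeta_i)-\sum_{j}\beta_j(1-\beta_j)/\sigma_j&=0&&(l=0).\label{leaf}
\end{align}
The last sum is over the $B$ extra nodes of $i$. Differentiating \eqref{contrib} gives
$$
\psi_{uu}=-\frac1{2\rho\sigma}-\frac{(1-\beta)^2}{\sigma^2},\quad
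\psi_{u\rho}=-\frac{1-2\beta}{2\rho\sigma}+\frac{\beta(1-\beta)^2}{\sigma^2},\quad
\psi_{\rho\rho}=-\frac{(1-2\beta)^2}{2\rho\sigma}-\frac{\beta^2(1-\beta)^2}{\sigma^2}.
$$
So, wherever $z$, $z'$ and $\beta$ are $O(1/r)$,
\begin{equation}\label{hess}
\phi_{11}=-\tfrac r2\big(1+O(\tfrac1r)\big),\qquad\phi_{12}=-\tfrac12\big(1+O(\tfrac1r)\big),\qquad\phi_{22}=-\tfrac1{2r}\big(1+O(\tfrac1r)\big).
\end{equation}

\medskip\noindent{\bf Step 3. A critical point with support $E^*$ is accurate.}
Let $\delta_0\in(0,1/8)$ be a constant depending only on $r$, to be fixed in Step 5. With probability tending to one, $|s_e/R_e^*-1|\le\lambda_0$ for all pairs. On this event, let $w$ be a critical point with support $E^*$ for some $\lambda\le\lambda_0$. By \eqref{kkt}, its relative resistance errors lie in $[-5\lambda_0,5\lambda_0]$ on $E^*$, and $z_i\le5\lambda_0$ for all $i$.

We claim that all $z_i$ tend to zero as $\lambda_0\to0$, uniformly in $T$. Consider \eqref{inner} at one node $i$, together with the constraints $\beta_j\ge0$ for $j=i$ and for the children $j$ of $i$. These constraints read
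$$z_j+z_{p(j)}/r\ge-2r^{-2}+v^*\zeta_j.$$
This system has finitely many variables and does not depend on the height of $i$. For small $\lambda_0$, its variables lie in a compact set on which $\phi$ is smooth. It therefore suffices to show that zero is its only solution when $\lambda_0=0$.

In that case $\zeta=0$, and the variables $z$ lie in a convex polytope that contains zero. On this polytope $-2/r\le z\le0$ and $\beta_j=O(1/r)$. By \eqref{hess}, the left side of \eqref{inner} has a negative derivative there in each of its variables $z$. It vanishes at zero, so it is positive on the rest of the polytope. This proves the claim.

By \eqref{contrib}, each ratio $w_e/w_e^*$ is one of finitely many continuous functions of nearby relative resistance errors. So $\max_e|w_e/w_e^*-1|\le\delta_0$ if $\lambda_0$ is small. Decreasing $\lambda_0$ further, we have $s_ew_e\ge\kappa/4\ge\gamma\lambda$ on $E^*$. The penalty is then flat at every edge of $w$, so $w=w^o$ and $\|\hat x\|_\infty\le\delta_0$.

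It remains to prove that $\PP(\|\hat x\|_\infty\le\delta_0)\to0$. Suppose instead that this probability stays bounded away from zero along a subsequence.

\medskip\noindent{\bf Step 4. Moments of the truncated estimator.}
From now on $w_e=w_e^*(1+\hat x_e)$. Equations \eqref{inner} and \eqref{leaf} then hold for every sample. Let $\hat X$ and $X^1$ be the matrices associated with $\hat x$ and $x^1$. For a node $i$ of height $l$,
$$z_i=\nu_i^T\big((I+\hat X)^{-1}-I\big)\nu_i,\qquad\nu_i=r^{l/2}((L^*)^\dagger)^{1/2}b_{(i,p(i))},\quad\|\nu_i\|=1.$$
By symmetry, the mean $\mu_l$ and the variance $\pi_l$ of $z_i$ depend only on $l$. By Lemma~\ref{lem:conc}, each $\hat x_e$ and each $z_i$ is a $C/\sqrt k$-Lipschitz function of $G$. Gaussian concentration and our supposition give, for large $k$,
\begin{equation}\label{means}
|\E\hat x_e|\le1/4,\qquad|\mu_l|\le3\delta_0,\qquad\pi_l\le C/k.
\end{equation}
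Thus, for each $e\in E^*$, outside an event of probability $e^{-ck}$ we have $|\hat x_e|<1/2$ and $w^*_es_e<2$, and hence $R_e(w)=s_e$. In the expectations below we may replace $R_e(w)$ by $s_e$, and restrict each variable to a fixed neighborhood of its mean. The resulting errors are exponentially small in $k$, uniformly in $l$.

We also need a variance bound whose leading term does not depend on $B$. Write $z_i=-\nu_i^TX^1\nu_i+\nu_i^TZ\nu_i$, where $Z=X^1-\hat X+\hat X^2(I+\hat X)^{-1}$. The matrix $X^1$ is the orthogonal projection of $I-W$ onto the span of the $V_eV_e^T$. So $\E(\nu_i^TX^1\nu_i)^2\le2/k$. Next,
$$\|Z\|\le\|\hat x-x^1\|+2\|\hat x\odot\hat x\|,\qquad\hat x_e^2\le4(x_e^1)^2+|\hat x_e-x_e^1|,$$
and Lemma~\ref{lem:conc} gives $\E\|Z\|^2\le Cn/k^2$.

The subgraphs built on the different tree pairs of height $l$ are edge-disjoint, and each has effective conductance $gr^l$ between its terminals. Hence $\sum_i\nu_i\nu_i^T\preceq2I$, where the sum is over the $r^{2(T-l)}$ nodes of height $l$. It follows that $\sum_i(\nu_i^TZ\nu_i)^2\le2\|Z\|^2$, and so
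$$k\pi_l\le\min\{C,\ 4+Cr^{2l}/k\}.$$
By dominated convergence, for large $k$,
\begin{equation}\label{varsum}
\sum_{l=0}^T(5/r)^l\pi_l\le9/k.
\end{equation}

\medskip\noindent{\bf Step 5. The contradiction.}
Expand \eqref{inner} to second order at zero and take expectations. The relative errors $s_e/R_e^*-1$ have mean zero and variance $2/k$. After division by $\phi_{12}(0)$, formula \eqref{hess} gives, for $1\le l<T$,
$$\big|r^2\mu_{l-1}+2r\big(1+O(\tfrac1r)\big)\mu_l+\mu_{l+1}\big|\le C_r\Big(\frac1k+\sum_{j=l-1}^{l+1}(\mu_j^2+\pi_j)\Big).$$
Choose $\delta_0$ so small that the expansion is valid when all variables are at most $6\delta_0$ in absolute value, and so that $3\delta_0C_r\le1$. Then $C_r\mu_j^2\le|\mu_j|$ by \eqref{means}. For $m_l=|\mu_l|+|\mu_{l+1}|/r$ we obtain
$$m_{l-1}\le\frac5r\,m_l+C_r\Big(\frac1k+\pi_{l-1}+\pi_l+\pi_{l+1}\Big).$$
We iterate this from $m_{T-1}\le1$ and use \eqref{kT} and \eqref{varsum}. The result is
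\begin{equation}\label{small}
|\mu_0|+|\mu_1|+\pi_0+\pi_1\le C_r/k.
\end{equation}
As $\phi_1(0)=g$, the first term of \eqref{leaf} has expectation at least $g-C_r/k$.

Now consider an extra node $j$ of the leaf $i$. Here $\rho=1+z_i$, and $u,v$ may be replaced by the values $s_e$ on the two edges of $j$. Each of these has mean $\varsigma+1/4$. Their difference is twice the sample covariance of two independent variables with variances $\varsigma$ and $1$, so $\E(u-v)^2=4\varsigma/k$. We have
$$
\frac{\beta_j(1-\beta_j)}{\sigma_j}=\frac1{4\sigma_j}-\frac{(u-v)^2}{4\rho^2\sigma_j},\qquad
\sigma_j=\frac{u+v}2-\frac\rho4-\frac{(u-v)^2}{4\rho}.
$$
By \eqref{small} and $\varsigma\ge1$, the first two moments of $\sigma_j/\varsigma-1$ are at most $C_r/k$ in absolute value. Hence
$$\E\,\frac1{4\sigma_j}\le\frac gB\Big(1+\frac{C_r}k\Big).$$
Outside an exponentially unlikely event, $\rho^2\sigma_j\le2\varsigma$. So the subtracted term has expectation at least $1/(3k)$ for large $k$. Summing over the $B$ extra nodes and taking expectations in \eqref{leaf}, we find
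$$g-\frac{C_r}k\le g+\frac{C_r}k-\frac B{3k}.$$
The constant $C_r$ does not depend on $B$. Choosing $B>6C_r$ gives a contradiction, and the theorem follows.\qed

\end{document}
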